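# A Short Proof of the Clique-Facet Theorem for the Three-Index Assignment Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Saltzman divided the cliques of the intersection graph of the axial 3-index assignment problem of order $n$ into three classes, and showed that two of the classes give facets of the associated polytope. We give a short, self-contained proof that treats both classes at once. Cliques of class 2 induce facets for $n\ge3$, cliques of class 3 do so for $n\ge4$, and all these facets are distinct. Both bounds are best possible; in particular, the claim made for class 3 and $n=3$ in the original 1984 report is false. The proof rests on a single exchange identity, and yields the dimension of the polytope for $n\ge3$ as a by-product. We also classify the cliques without induction, and include the known $O(n^3)$ separation procedure.

## 1. Introduction

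Let $N=\{1,\dots,n\}$, $n\ge2$, and call the elements of $S=N^3$ *triplets*. Two triplets *meet* if they agree in some position, and are *disjoint* otherwise. An *assignment* is a set of $n$ pairwise disjoint triplets. The *(axial) three-index assignment problem* is to find an assignment of least total weight, given a weight for each triplet. Its 0-1 formulation has the constraints

$$\sum_{j,k}x_{ijk}=1\quad(i\in N),\qquad \sum_{i,k}x_{ijk}=1\quad(j\in N),\qquad \sum_{i,j}x_{ijk}=1\quad(k\in N),$$

which we write as $Ax=\mathbf 1$. Let

$$P_I=\operatorname{conv}\{x\in\{0,1\}^S : Ax=\mathbf 1\}.$$

Two triplets are adjacent in the *intersection graph* $G_A$ if they are distinct and meet. A *clique* is a maximal set of pairwise meeting triplets. An assignment contains at most one member of a clique $C$, so $P_I$ satisfies the *clique inequality*

$$x(C):=\sum_{s\in C}x_s\le1 .$$

Padberg [10] proved that clique inequalities define facets of set packing polytopes. Balas and Saltzman [3,4] studied which of them remain facet-defining for the set partitioning polytope $P_I$. Further facets were found by Gwan and Qi [7], among others, and faster separation procedures by Balas and Qi [2]. Magos and Mourtos [9] derived clique facets for problems with more indices. The dimension of multi-index assignment polytopes is studied by Appa, Magos and Mourtos [1] and by Lee [8].

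The proof in the report [3] first determines $\dim P_I$ by tabulating differences of coefficients. It repeats that computation on each face, and then compares the remaining coefficients by a separate argument for each class. Distinctness of the facets takes a further lemma with three cases and several subcases.

We keep two ideas of [3]: determining all the equations that hold on a face, a standard method (see [5]), and obtaining them by exchanging an entry between two triplets. Exchanges against one fixed triplet are also used by Ćustić and Klinz [6] to find the equations of the whole polytope. What shortens the proof is the observation that, for both classes, there are two *spare values* $a,b$ whose insertion never moves a triplet into the clique. After a normalization, exchanges against $(a,a,a)$ leave only one unknown coefficient outside the clique, and one exchange against $(b,b,b)$ shows that it is zero. The results are due to the authors cited, and our contribution is the proof. The comparison just made is with the text of [3]; the texts of [4] and [9] were not available to us.

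Section 2 lists the cliques of $G_A$. Section 3 proves that class 2 gives facets exactly when $n\ge3$ and class 3 exactly when $n\ge4$, and that these facets are distinct. Theorem 3.7 of [3] states the bound $n\ge3$ for class 3, and we show that it fails at $n=3$. We claim no priority for this correction. Section 4 deals with separation.

## 2. The Cliques of the Intersection Graph

Both $G_A$ and $P_I$ are preserved by permuting the three positions, and by permuting the values within any one position. The words "say" and "we may assume" refer to these symmetries. A *plane* is the set of triplets with one prescribed entry, and a *line* is the set of triplets with two prescribed entries. Put

$$\begin{aligned}
C_1&=\{(1,j,k): j,k\in N\},\\
C_2&=\{t\in S:\ t\text{ has at least two entries equal to }1\},\\
C_3&=\{(1,1,1),\,(1,2,2),\,(2,1,2),\,(2,2,1)\}.
\end{aligned}$$

The images of $C_m$ under the symmetries form *class $m$*. Thus class 1 consists of the planes. A set of class 2 is the union of the three lines through a triplet, its *center*. The set $C_3$ consists of the triplets in $\{1,2\}^3$ with an even number of 2's. These are the three classes of [3].

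**Proposition 2.1.** *The sets of classes 1, 2 and 3 are cliques.*

*Proof.* The members of $C_m$ meet pairwise. Given $t=(i,j,k)\notin C_m$, we exhibit a member disjoint from $t$.

For $m=1$, take $(1,j',k')$ with $j'\ne j$ and $k'\ne k$. For $m=2$, say $j,k\ne1$, and take $(i',1,1)$ with $i'\ne i$. For $m=3$, replace the entries of $t$ that exceed 2, if any, by 1's and 2's so that the number of 2's is odd, and then interchange 1 and 2 throughout. ∥

**Theorem 2.2.** *Every clique of $G_A$ is of class 1, 2 or 3.*

*Proof.* Let $C$ be a clique lying in no plane. By maximality, it suffices to place $C$ inside a set of class 2 or 3.

Suppose that two members agree in two positions, say $(1,1,1)$ and $(1,1,2)$. Every member then has first or second entry 1. Since $C$ lies in no plane, it has members of both forms $(1,j,k)$, $j\ne1$, and $(i,1,k')$, $i\ne1$. Members of different forms can meet only in the third position, so all members of these two forms have the same third entry $k_0$. Hence $C$ lies in the set of class 2 with center $(1,1,k_0)$.

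Otherwise any two members agree in exactly one position. Take two of them, say $(1,1,1)$ and $(1,2,2)$. A member with first entry $i\ne1$ must be $(i,1,2)$ or $(i,2,1)$, and there is such a member, say $(2,1,2)$. A further member with first entry 1 would have its other entries outside $\{1,2\}$, and so would miss $(2,1,2)$. A further member $(i,1,2)$ would agree with $(2,1,2)$ twice. Finally, $(i,2,1)$ meets $(2,1,2)$ only if $i=2$. Hence $C\subseteq C_3$. ∥

## 3. Facets Induced by Cliques

For a clique $C$, let $\chi_C$ be its incidence vector and let $F_C=\{x\in P_I: x(C)=1\}$. The vertices of this face are the assignments containing a member of $C$. Note that any set of pairwise disjoint triplets extends to an assignment, by grouping the unused values arbitrarily.

We regard a coefficient vector as a function $f:S\to\mathbb R$, and call it *additive* if it has the form $f(i,j,k)=\lambda_i+\mu_j+\nu_k$. The additive functions form the row space of $A$.

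**Lemma 3.1.** *Fix $a\in N$. Every $f:S\to\mathbb R$ agrees with exactly one additive function on the $3n-2$ triplets having at least two entries $a$. In particular, $A$ has rank $3n-2$.*

*Proof.* The function $f(i,a,a)+f(a,j,a)+f(a,a,k)-2f(a,a,a)$ is additive and agrees with $f$ on those triplets. It depends only on the values of $f$ there, and it equals $f$ if $f$ is additive. ∥

The next lemma is the core of the proof.

**Lemma 3.2.** *Let $C$ be of class 2 with $n\ge3$, or of class 3 with $n\ge4$. Every equation $fx=f_0$ that holds on $F_C$ is a linear combination of the equations $Ax=\mathbf1$ and $x(C)=1$.*

*Proof.* We may assume that $C$ is $C_2$ or $C_3$. Put $a=n-1$ and $b=n$. These values exceed 1 in the first case and exceed 2 in the second. Therefore:

(i) A triplet outside $C$ stays outside when an entry is replaced by $a$ or $b$. Every triplet with two entries in $\{a,b\}$ is outside $C$.

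(ii) If $t\notin C$ and $e\in\{a,b\}$, some $s\in C$ is disjoint from both $t$ and $(e,e,e)$.

For (ii), maximality gives an $s\in C$ disjoint from $t$. If $s$ has an entry $e$, then $C=C_2$ and the other two entries of $s$ are 1. In that case replace this entry by a value different from $e$ and from the corresponding entry of $t$.

Now let $e\in\{a,b\}$, and let $t=(i,j,k)\notin C$ have no entry $e$. With $s$ as in (ii), extend $s$, $t$, $(e,e,e)$ to an assignment. Exchanging the first entries of $t$ and $(e,e,e)$ gives another assignment containing $s$. Both lie on $F_C$, so

$$f(i,j,k)+f(e,e,e)=f(e,j,k)+f(i,e,e).\tag{3.1}$$

The corresponding identities hold in the other two positions.

By Lemma 3.1, after subtracting a combination of the equations $Ax=\mathbf 1$, we may assume that $f$ vanishes on all triplets with at least two entries $a$. Put $\gamma=f(b,b,b)$.

*Take $e=a$.* If $(i,j,k)\notin C$ and $j,k\ne a$, then

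$$f(i,j,k)=f(a,j,k)=f(b,j,k).$$

The first equality is trivial if $i=a$, and is (3.1) otherwise. The second is (3.1) for $(b,j,k)$, which is outside $C$ by (i). The same holds in the other positions. Given a triplet $t\notin C$ with at most one entry $a$, overwrite its entries by $b$ one at a time, beginning with the entry $a$ if there is one. Each step stays outside $C$ and preserves $f$. Hence $f(t)=\gamma$.

*Take $e=b$.* For $t=(a,a,1)$, identity (3.1) reads

$$f(a,a,1)+f(b,b,b)=f(b,a,1)+f(a,b,b),$$

that is, $0+\gamma=\gamma+\gamma$. Hence $\gamma=0$, and $f$ vanishes outside $C$.

Finally, each $s\in C$ belongs to an assignment, whose other members are outside $C$. Thus $f(s)=f_0$, and the equation is $f_0$ times $x(C)=1$. ∥

**Theorem 3.3.** *For a clique of class 1, $x(C)=1$ on all of $P_I$. For a clique of class 2 with $n\ge3$, or of class 3 with $n\ge4$, the inequality $x(C)\le1$ defines a facet of $P_I$. Moreover, $\dim P_I=n^3-3n+2$ for $n\ge3$.*

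*Proof.* For class 1, $x(C)=1$ is one of the equations $Ax=\mathbf1$. Now let $C$ be $C_2$ or $C_3$, in the stated range. Every member of $C$ has two equal entries, so the assignment

$$M_0=\{(i,i+1,i+2): i\in N\}\qquad(\text{entries modulo }n)$$

contains no member of $C$. Hence $F_C$ is a nonempty proper face, and $x(C)=1$ cuts out a hyperplane of the affine space $L=\{x:Ax=\mathbf1\}$. By Lemma 3.2, this hyperplane is the affine hull of $F_C$. Therefore

$$\dim L-1=\dim F_C<\dim P_I\le\dim L .$$

So $F_C$ is a facet, and $\dim P_I=\dim L=n^3-3n+2$ by Lemma 3.1. ∥

The bounds on $n$ cannot be lowered.

**Proposition 3.4.** *Cliques of class 3 do not induce facets for $n=3$. No clique induces a facet for $n=2$.*

*Proof.* For $n=3$, each triplet lies in $(2!)^2=4$ assignments. The face of a clique of class 3 therefore has 16 vertices and dimension at most 15, whereas facets have dimension 19.

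For $n=2$, an assignment consists of a triplet and its image under interchanging 1 and 2. One of the two has at least two 1's, and one has an even number of 2's. Thus every clique inequality holds with equality on $P_I$. ∥

**Theorem 3.5.** *The facets of Theorem 3.3 induced by distinct cliques are distinct.*

*Proof.* Let $C$ and $D$ be two cliques inducing the same facet. Then $x(D)=1$ on $F_C$, so by Lemma 3.2 the function $g=\chi_D-\pi\chi_C$ is additive for some $\pi\in\mathbb R$.

The lines in a given direction form an $n\times n$ grid. A clique of class 2 intersects the $2n-1$ lines in one row and one column of this grid, and a clique of class 3 intersects 4 lines. Hence some line in that direction avoids $C\cup D$. For $n\ge4$ this follows from $2(2n-1)<n^2$. For $n=3$ both cliques are of class 2, and two rows and two columns do not cover the grid.

Thus $g=\lambda_i+\mu_j+\nu_k$ vanishes on a line in each direction. It follows that $\lambda,\mu,\nu$ are constant and $g=0$. So $\chi_D=\pi\chi_C$, and $D=C$. ∥

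The same exchanges also recover the facets given by nonnegativity.

**Corollary 3.6.** *For $n\ge3$ and every $r\in S$, the inequality $x_r\ge0$ defines a facet of $P_I$.*

*Proof.* Take $C=C_2$ and $a=n-1$, and say $r=(a,1,1)$. Let $fx=f_0$ hold on all assignments avoiding $r$. Each assignment used in the proof of Lemma 3.2 to show that $f$ vanishes outside $C$ contains a member of $C$ disjoint from $(a,a,a)$ or from $(a,a,1)$. It therefore avoids $r$.

After the same normalization, we again find that $f=0$ outside $C$ and $f=f_0$ on $C\setminus\{r\}$. The assignment $M_0$ gives $f_0=0$. So the face $x_r=0$, which is nonempty and proper, has affine hull $\{x\in L: x_r=0\}$. ∥

## 4. Detecting Violated Clique Inequalities

The report [3] gives an $O(n^4)$ separation procedure, based on the fact that a feasible $x$ has few large components. Balas and Qi [2] improved the bound to $O(n^3)$. We include a proof along their lines for completeness, with no claim of novelty.

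**Theorem 4.1.** *Given $x\ge0$ with $Ax=\mathbf1$, one can find a violated clique inequality, or establish that there is none, in $O(n^3)$ arithmetic operations and comparisons.*

*Proof.* Inequalities of class 1 are never violated. For class 2, first compute the sums of $x$ over all $3n^2$ lines. If $C$ has center $s$, then $x(C)$ is the total of the three line sums through $s$, minus $2x_s$. Each of the $n^3$ inequalities is thus checked in constant time.

A violated clique of class 3 has a member $s$ with $x_s>1/4$, and another member $t$ with $x_t>(1-x_s)/3$. The components of $x$ sum to $n$, so there are fewer than $4n$ candidates for $s$.

The triplet $t$ lies in one of the three planes through $s$. In each of them the components other than $x_s$ sum to $1-x_s$, so at most two exceed $(1-x_s)/3$. For each $s$ there are therefore at most six candidates for $t$, and they can be found in $O(n^2)$ steps.

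Discard any candidate that does not agree with $s$ in exactly one position. If, say, $s=(i,j,k)$ and $t=(i,j',k')$, the other two members of the clique are $(i',j,k')$ and $(i',j',k)$ for some $i'\ne i$. This leaves $n-1$ cliques to check for each pair $s,t$, and the total work is $O(n^3)$. ∥
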